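# A Short Proof of Agent Tractability in Isomorphic DecPOMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An isomorphic decentralised partially observable Markov decision problem (DecPOMDP) describes $N$ agents of $K$ types by tables over one representative per type. Braun et al. [2022] state that such finite-horizon problems are tractable in $N$, with a policy space independent of $N$. This paper contributes (i) a short proof of that theorem for groundings that are DecPOMDPs, i.e., whose products of table entries are probability distributions. The original bounds follow directly if the tables are distributions as well, as in the original definition, and after one polynomial-time precomputation otherwise. For products that are not distributions, whether rescaled or used as weights, it contributes (ii) an example in which one policy per type is suboptimal, and (iii) a brief version of the known policy-counting argument, which keeps the runtime polynomial in $N$ when all other parameters are fixed.

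## 1 INTRODUCTION

In a DecPOMDP, a team of agents acts on private observations to earn a common reward. Model size, evaluation cost, and the number of joint policies all grow exponentially with the number of agents $N$. Large teams are therefore out of reach unless the model has structure.

Lifting exploits such structure by computing with representatives of interchangeable objects [Poole, 2003, Niepert and Van den Broeck, 2014]. Braun et al. [2022] apply it to agents. Their main result, Theorem 3, says that isomorphic DecPOMDPs are tractable in $N$. Its difficulty lies in their Lemma 3, by which one local policy per partition of the agent set suffices. Their proof sketch splits partitions on evidence, unrolls the model, absorbs the evidence, count-converts, and then tracks peak-shaped histograms through products and sums.

This paper replaces that argument with two steps. A vanishing sum of squares shows that any one tuple of representatives determines the transition function. The expected utility is then a sum, over tuples, of utilities in a single $K$-agent model, so copying the best tuple is optimal. The proof uses no lifting operator and no result of Braun et al. It needs a finite horizon and the requirement, contained in their definitions, that the ground transition and sensor functions are distributions. We also show that their Lemma 3 fails without this requirement, while polynomial dependence on $N$ survives.

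Karabulut and Braun [2024] carry isomorphic models over to stochastic games. The closest alternative route to tractability is policy counting [Karabulut and Braun, 2025, 2026]. It covers all models with counting symmetry, but yields a policy space polynomial in $N$ rather than independent of it. Wang and Lawry [2026] relate isomorphic models to other notions of agent symmetry. In team theory, identical policies are optimal under exchangeability and convexity assumptions [Sanjari and Yüksel, 2018], but not in general [Arabneydi and Mahajan, 2014]. The idea of solving for representatives is due to Braun et al. Our two tools, the equality case of the Cauchy–Schwarz inequality and an averaging argument, are classical.

Section 2 fixes the definitions and the claim. Section 3 gives the proof and discusses its hypothesis. Section 4 closes with an open question.

## 2 BACKGROUND AND NOTATION

The definitions follow Braun et al. [2022]. All sets are finite and non-empty.

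### 2.1 DECENTRALISED POMDPS

**Definition 1.** *A* model $M$ *consists of $N$ agents, a set of states with a prior $P$, a set of actions and a set of observations for each agent, a finite horizon $\tau$, and*

- *a transition function $T(s',s,\boldsymbol a)$, which is a distribution over $s'$ for each state $s$ and joint action $\boldsymbol a$,*
- *a real reward function $R(s,\boldsymbol a)$, and*
- *a sensor function $\Omega(\boldsymbol o,s)$, which is a distribution over joint observations $\boldsymbol o$ for each $s$.*

A local policy maps an agent's own observation histories of length less than $\tau$ to actions. A joint policy $\boldsymbol\pi$ holds one local policy per agent. Unrolling the usual recursion gives its expected utility as

$$U_M(\boldsymbol\pi)=\sum_{t=0}^{\tau-1}g_t\sum_{s_{0:t}}\sum_{\boldsymbol o_{1:t}}P(s_0)\,R(s_t,\boldsymbol a_t)\prod_{u=1}^{t}T(s_u,s_{u-1},\boldsymbol a_{u-1})\,\Omega(\boldsymbol o_u,s_u), \tag{1}$$

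where $\boldsymbol a_u=\boldsymbol\pi(\boldsymbol o_{1:u})$ and the $g_t$ are fixed discount weights. The task is to maximise $U_M$.

### 2.2 ISOMORPHIC MODELS

Let the agents form partitions $\mathfrak I_1,\dots,\mathfrak I_K$ of sizes $n_1,\dots,n_K\ge1$. Agents in one partition have the same actions and observations. A *tuple* is an element $x$ of $D=\mathfrak I_1\times\dots\times\mathfrak I_K$, and $d=|D|$. We write $\boldsymbol a_x$, $\boldsymbol o_x$, and $\boldsymbol\pi_x$ for restrictions to the $K$ agents in $x$.

**Definition 2.** *An* isomorphic model $\bar M$ *is specified by tables $\bar T\ge0$, $\bar R$, and $\bar\Omega\ge0$ over one agent per partition. Its* grounding $M$ *has the functions*

$$T(s',s,\boldsymbol a)=\prod_{x\in D}\bar T(s',s,\boldsymbol a_x),\quad R(s,\boldsymbol a)=\sum_{x\in D}\bar R(s,\boldsymbol a_x),\quad \Omega(\boldsymbol o,s)=\prod_{x\in D}\bar\Omega(\boldsymbol o_x,s). \tag{2}$$

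*We call $\bar M$* proper *if $M$ is a model in the sense of Def. 1.*

Properness names a requirement of Braun et al.: their ground functions $T$ and $\Omega$ are distributions (their Def. 1), and isomorphic symmetry means that these functions factorise (their Def. 3). Their Def. 2 also writes the tables $\bar T$ and $\bar\Omega$ as conditional distributions. We cover that case and, more generally, non-negative tables.

### 2.3 COMPLEXITY RESULTS

Let $\mathsf s$ be the number of states and $n=\max_k n_k$. Let $\mathsf a$ and $\mathsf o\ge2$ bound the numbers of local actions and observations. Theorem 3 of Braun et al. asserts that solving an isomorphic model does not depend exponentially on $N$. It comes with the following bounds on the function sizes, the evaluation cost $\mathbb C$, and the size $\mathbb P$ of the policy space to be searched:

$$\mathbb T\in O(\mathsf s^2\mathsf a^K),\qquad \mathbb R\in O(\mathsf s\,\mathsf a^K),\qquad \mathbb O\in O(\mathsf s\,\mathsf o^K), \tag{3}$$

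$$\mathbb C\in O\big(\log_2(n)\,\mathsf s\,\mathsf o^{K\tau}\big),\qquad \mathbb P\in O\big(\mathsf a^{K(\mathsf o^\tau-1)/(\mathsf o-1)}\big). \tag{4}$$

As in their analysis, which follows Oliehoek and Amato [2016], evaluating a policy is charged one unit per pair of a state and a joint history. Runtimes count arithmetic operations. *Polynomial* means polynomial in $N$ for fixed $K,\mathsf s,\mathsf a,\mathsf o,\tau$.

## 3 ISOMORPHIC DECPOMDPS

This section reduces a proper isomorphic model to an ordinary model with $K$ agents and reads off the bounds.

### 3.1 TRANSITIONS

The first step uses that $T$ sums to one for *every* joint action.

**Lemma 1.** *In a proper isomorphic model, $T(s',s,\boldsymbol a)=\bar T(s',s,\boldsymbol a_x)^d$ for every tuple $x$.*

*Proof.* Let $i\ne j$ be agents of one partition. Fix $s$ and the actions of all other agents. No tuple contains both $i$ and $j$, and replacing $i$ by $j$ matches the tuples containing $i$ with those containing $j$. So if $i$ plays $b$ and $j$ plays $c$, Eq. (2) has the form

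$$T(s',s,\boldsymbol a)=w(s')\,f_b(s')\,f_c(s'),$$

where $f_b$ is the product over the tuples containing $i$, and $w\ge0$ is the product over those containing neither agent. This sums to one over $s'$ for each of the action pairs $(b,b)$, $(b,c)$, and $(c,c)$. Hence

$$\sum_{s'}w(s')\big(f_b(s')-f_c(s')\big)^2=1-2+1=0.$$

Thus $wf_b=wf_c$ for all $b,c$, so $T$ does not depend on the action of $i$.

Every agent outside $x$ shares its partition with a member of $x$. One at a time, give each such agent the action of that member. This leaves $T$ unchanged and makes all $d$ factors equal to $\bar T(s',s,\boldsymbol a_x)$. $\square$

### 3.2 THE REPRESENTATIVE MODEL

**Definition 3.** *The* representative model $\hat M$ *of a proper isomorphic model has one agent per partition and the same states, prior, horizon, and discount weights. Its transition function is the entrywise power $\hat T=\bar T^d$, its reward function is $\bar R$, and its sensor function $\hat\Omega$ is the marginal of $\Omega$ on a tuple.*

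By Lemma 1, $\hat T$ is a conditional distribution. The marginal $\hat\Omega$ is the same for all tuples, because permutations within partitions preserve $\Omega$ and can take any tuple to any other.

**Lemma 2.** *In a proper isomorphic model, every ground joint policy satisfies*

$$U_M(\boldsymbol\pi)=\sum_{x\in D}U_{\hat M}(\boldsymbol\pi_x).$$

*Proof.* Insert the sum defining $R$ into Eq. (1) and consider the term of one tuple $x$. By Lemma 1, each factor $T$ equals $\hat T$ at the actions of $x$. These actions depend only on the observations of $x$. The other agents' observations at step $u$ therefore occur only in the factor $\Omega(\boldsymbol o_u,s_u)$, and summing them out turns that factor into $\hat\Omega$. What remains is Eq. (1) for $\hat M$ and $\boldsymbol\pi_x$. $\square$

### 3.3 TRACTABILITY

Before solving $\hat M$, we account for the cost of obtaining it.

**Lemma 3.** *For a proper isomorphic model, $\hat M$ is computable in polynomial time. If $\bar T$ and $\bar\Omega$ are conditional distributions, then $\hat T=\bar T$ and $\hat\Omega=\bar\Omega$.*

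*Proof.* An entry of $\hat T$ is a single power. An entry of $\hat\Omega$ sums $\Omega$ over the observations outside a tuple $x$. Group the terms by the histogram of these observations in each partition. There are at most $n^{K\mathsf o}$ groups. Each contributes a product of multinomial coefficients times one value of $\Omega$, which has $d\le n^K$ factors.

Now let the tables be distributions, so that their entries are at most one. Then $\hat T=\bar T^d\le\bar T$. For an agent $j$ outside $x$, let $x[j]$ be $x$ with $j$ replacing the member from its partition. Dropping from $\Omega$ all factors except those of $x$ and the $x[j]$ gives

$$\hat\Omega(\boldsymbol o_x,s)\le\bar\Omega(\boldsymbol o_x,s)\prod_{j\notin x}\sum_{o_j}\bar\Omega(\boldsymbol o_{x[j]},s)\le\bar\Omega(\boldsymbol o_x,s).$$

A distribution that is pointwise at most another distribution equals it. $\square$

**Theorem 1.** *A proper isomorphic model with a finite horizon is tractable in $N$. Specifically:*

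1. *Let $\boldsymbol\rho=(\rho_1,\dots,\rho_K)$ be optimal in $\hat M$. Giving $\rho_k$ to every agent of $\mathfrak I_k$ is optimal among all ground joint policies and has utility $d\,U_{\hat M}(\boldsymbol\rho)$.*
2. *The search in $\hat M$ meets Eqs. (3) and (4), even without the factor $\log_2 n$.*
3. *If the tables are conditional distributions, the runtime for finding $\boldsymbol\rho$ and the ground utility is independent of $N$. Otherwise, one polynomial-time precomputation is added.*

*Proof.* By Lemma 2, every ground joint policy satisfies

$$U_M(\boldsymbol\pi)=\sum_{x\in D}U_{\hat M}(\boldsymbol\pi_x)\le d\,U_{\hat M}(\boldsymbol\rho).$$

The copied policy has $\boldsymbol\pi_x=\boldsymbol\rho$ for all $x$ and so attains the bound. This proves the first part.

The functions of $\bar M$ and $\hat M$ range over $K$ agents, which gives Eq. (3). Each agent has at most $\sum_{t<\tau}\mathsf o^t=(\mathsf o^\tau-1)/(\mathsf o-1)$ histories and at most $\mathsf a$ choices for each, which gives the bound on $\mathbb P$. An evaluation visits at most $\mathsf s\sum_{t<\tau}\mathsf o^{Kt}\le\mathsf s\,\mathsf o^{K\tau}$ pairs of a state and a joint history, and scaling by $d$ takes $K$ multiplications. This proves the second part.

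Exhaustive search in $\hat M$ thus takes time independent of $N$, and Lemma 3 gives the third part. $\square$

This completes the proof of the theorem of Braun et al.

### 3.4 DISCUSSION

This part examines the role of properness. The proof above does not depend on it.

**Expressiveness** Proper models allow any reward table. They allow any transition kernel $Q$ that depends on the state and the actions of singleton partitions, by taking $\bar T=Q^{1/d}$. They also allow any sensor table whose product has a positive total $Z(s)$ in each state, after multiplying the table by $Z(s)^{-1/d}$.

Lemma 1 exposes a limit of the original definitions: an agent that shares its partition with another cannot influence the state. If the tables are distributions too and $d\ge2$, then $\bar T^d=\bar T$ even forces deterministic transitions. This is our reason for admitting general tables.

**Improper Models** One may try to escape this limit by allowing products in Eq. (2) that do not sum to one. They can enter Eq. (1) as *raw* weights. Alternatively, if all totals are positive, they can be *rescaled* into distributions, $T$ for each $(s,\boldsymbol a)$ and $\Omega$ for each $s$. Under both conventions, one policy per partition no longer suffices.

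Take one partition of $n\ge2$ agents with actions $\{1,2\}$ and a single observation. The states are $\{0,1,2\}$, the initial state is $0$, the horizon is $2$, and there is no discounting. Let

$$\bar T(s',s,b)=\begin{cases}1/2&s'\in\{0,b\}\\0&\text{otherwise,}\end{cases}\qquad \bar R(s,b)=\begin{cases}0&s=0\\-1&\text{otherwise,}\end{cases}\qquad\bar\Omega=1.$$

Agents that share a policy all start with the same action $b$. States $0$ and $b$ then each have weight $2^{-n}$, so the utility is $-n2^{-n}$ with raw weights and $-n/2$ after rescaling. If both actions are played in the first step, only state $0$ has positive weight and the utility is $0$.

Hence Lemma 3 of Braun et al. is false under either convention, and the policy space counted in Eq. (4) can miss the optimum. Their sketch breaks where it sums out the states: the best peak-shaped histogram may differ from state to state.

**Tractability without Properness** Polynomial dependence on $N$ still holds. The idea of counting agents by local policy is due to Karabulut and Braun [2025, 2026], and Corollary 2 of the later paper covers the rescaled case. Working with Eq. (1) avoids their recursion over nested histograms.

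**Theorem 2.** *With raw or rescaled products and fixed $K,\mathsf s,\mathsf a,\mathsf o,\tau$, an optimal ground joint policy of any isomorphic model is computable in time polynomial in $N$.*

*Proof.* Suppose the agents fall into a bounded number of groups and each agent carries a label from a set of bounded size. Let $F$ be a polynomial-time function of the labels that is invariant under permutations within groups. Then its maximum and its sum over all labellings are computable in polynomial time. Indeed, there are polynomially many choices of one label histogram per group [Milch et al., 2008]. It suffices to evaluate $F$ once per choice, weighting by multinomial coefficients for the sum. We apply this three times.

First, group by partition and label by observation. Summing gives the totals of $\Omega$. Each total of $T$ has only $\mathsf s$ terms. So every entry of $T$, $R$, and $\Omega$, raw or rescaled, is computable in polynomial time.

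Second, fix $\boldsymbol\pi$, $t$, and $s_{0:t}$. Group by partition and local policy, and label by observation history. The summand of Eq. (1) is invariant within these groups. There are boundedly many $t$ and $s_{0:t}$, so $U_M(\boldsymbol\pi)$ is computable in polynomial time.

Third, group by partition and label by local policy. The function $U_M$ is invariant within these groups, so it can be maximised in polynomial time. $\square$

## 4 CONCLUSION & FUTURE WORK

If the grounding of a finite-horizon isomorphic model is a DecPOMDP, its utility is a sum of utilities in one $K$-agent model. The optimality of one policy per partition and the tractability bounds follow from this identity. If the products are not distributions, shared policies can be suboptimal, although the problem stays polynomial in $N$ for fixed remaining parameters.

The degree of that polynomial grows with the number of local policies. We leave open whether the product form allows a degree that does not.
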